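# Least Squares under Covariance Shift is a Staircase in Fast Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Zhao showed that one linear attention layer reproduces Ordinary Least Squares (OLS) when its weights encode the data covariance, and that its prediction is distorted when the covariance shifts. How much of this distortion can a better attention mechanism remove? Suppose the relative shift is at most $\delta$, the dimension is $k$, and each of $L$ layers summarizes the context in $k^\alpha$ bits, where $1<\alpha<2$. We prove that, away from the thresholds $\alpha=2-1/t$ with $t$ an integer, the optimal error of one prediction tends to
$$1/T_N(1/\delta),\qquad N=2L\left\lceil \tfrac1{2-\alpha}\right\rceil ,$$
where $T_N$ is the Chebyshev polynomial. Linear heads with a polynomial readout attain this error. The lower bound allows arbitrary energy functions, positional encodings and feed-forward maps. One-pass recurrent models follow the same law with $L=1$.

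## 1 Introduction

Linear regression is a standard test of in-context learning. Attention layers can carry out gradient steps [1], but a trained linear layer is fragile under covariate shift [2]. Tan and Zhao [3] describe this fragility through two memories. Their OLS-Transformer stores the inverse training covariance $\Sigma_x^{-1}$ in its weights, the *slow memory*. It summarizes the context by attention, the *fast memory*. A context with covariance $\Sigma_z$ distorts the coefficients by $\Sigma_x^{-1}\Sigma_z$. They suggest Softmax, nonlinearities, more heads and more layers as remedies, and propose exploring other energy functions.

Existing lower bounds do not say how far these remedies can go. Recovering the *whole* coefficient vector takes $\Omega(k^2)$ bits in one round [4] or one pass [5]. The multi-round bounds of [4] restrict the algorithm's operations, and Remark 2 of [5] suggests that good conditioning may allow efficient one-pass algorithms. Chebyshev barriers are known for matrix–vector algorithms [6] and for particular attention architectures [7]. For a scalar output of a sparse, well-conditioned system, [8] proves memory bounds with exponents below one. Superlinear bounds for Schatten norms are known for linear sketches [9, 10]. We know of no earlier superlinear bound, against arbitrary algorithms, for one well-conditioned OLS prediction at constant accuracy.

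This paper finds the memory needed for that task up to a logarithmic factor, together with the exact accuracies at which the exponent jumps. There are three contributions.

**1. The optimal correction of covariance shift.** With $L$ layers, about $k^{2-1/t}$ bits per layer are necessary and sufficient for every error strictly between those of $2Lt$ and $2L(t+1)$ Chebyshev iterations, for each $t\ge2$. Fast memory therefore multiplies the effective depth, and the energy function has no effect on the optimal exponent.

**2. A multiplication rule for information.** The lower bound concerns players who each hold one rotation in a product. An integration by parts on the sphere shows that the fractions of information conveyed by two parts of the product multiply, however the messages are computed.

**3. Deep and recurrent models.** This rule gives the exact thresholds at every fixed depth and for one-pass recurrent models. It also gives a lower bound for several passes.

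Several ingredients come from earlier work. The upper bound adapts the product-of-sketches estimator of [11]. The reduction from attention to communication follows [12]. The embedding into regression uses the dual-polynomial and clock construction of Montanaro and Shao [13]. The chain of rotations is a dense analogue of the permutation problems in [14, 15].

Section 2 states the theorem, proves the upper bound and reduces the lower bound to communication. Sections 3 and 4 prove the communication bound, and Section 5 concludes.

## 2 Main Theorem: The Memory–Error Staircase

### 2.1 Theorem Statement

We use coordinates whitened by the slow memory, so that $\Sigma_x=I$. An *instance* consists of $Z\in\mathbb R^{n\times k}$ with rows $z_i$, labels $Y\in\mathbb R^n$ and a query $q\in\mathbb R^k$, where $n\ge k\ge2$. Put $\Sigma=Z^{\mathsf T}Z/n$ and $\beta=(Z^{\mathsf T}Z)^{-1}Z^{\mathsf T}Y$. For a fixed $\delta\in(0,1)$ we require
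$$\|\Sigma-I\|\le\delta,\qquad |q|\le1,\qquad|\beta|\le1,\qquad |Y|^2\le2n .$$

An *attention predictor* with depth $L$ and $m$ bits of fast memory computes
$$S_\ell=\bigoplus_{i=1}^n\Phi_\ell(i,z_i,y_i;\,q,S_1,\dots,S_{\ell-1}),\qquad \hat y=\Phi_{\rm out}(q,S_1,\dots,S_L).$$
Here $\oplus$ is any associative operation on a set of $2^m$ elements, such as addition of fixed-point vectors. The maps $\Phi$ are arbitrary measurable functions. They may be random, but are independent of the instance. With $m$ counting accumulator bits, this model includes:

- a single-layer Transformer read at the query, with any heads, energy function, positional encoding and feed-forward network, where each head accumulates a numerator and a normalizer;
- $L$ layers of such attention from the query to the context;
- an $L$-layer unmasked Linear Transformer, where $S_\ell$ holds the fast-weight matrices of layer $\ell$.

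It does not include deep Softmax attention among the context tokens themselves.

A *recurrent predictor* knows $q$ and reads the context $d$ times in order, updating an $m$-bit state arbitrarily. Causal fast-weight models [16] of any depth have $d=1$, with $m$ their total state size.

The *error* of a predictor is the supremum of $\mathbb E|\hat y-q^{\mathsf T}\beta|$ over instances. Write
$$\varepsilon_N=1/T_N(1/\delta)$$
for the error of $N$ Chebyshev iterations. The OLS-Transformer outputs $q^{\mathsf T}\Sigma\beta$, so its error is $\varepsilon_1=\delta$.

**Theorem 1.** *Fix integers $L,t\ge1$. Implied constants depend only on $\delta,L,t,\varepsilon$.*

*(a) If $\varepsilon>\varepsilon_{2L(t+1)}$, some depth-$L$ attention predictor has error at most $\varepsilon$ with $m=O(k^{2-1/t}\log n)$. It uses $O(k^{1-1/t})$ linear heads per layer and a polynomial readout. For $L=1$ it is also a one-pass recurrent predictor.*

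*(b) If $t\ge2$ and $\varepsilon<\varepsilon_{2Lt}$, every depth-$L$ attention predictor with error at most $\varepsilon$ has $m=\Omega(k^{2-1/t})$. The same holds for $d$-pass recurrent predictors with $L=2d-1$.*

Part (b) holds for every $n\ge k$. It even holds on average over one distribution of noiseless instances with fixed $q$ and $Y$, so training the slow memory on that distribution does not help.

**Corollary.** *Let $n=k^{O(1)}$ and $m=\lfloor k^\alpha\rfloor$, where $1<\alpha<2$ and $1/(2-\alpha)$ is not an integer. As $k\to\infty$, the optimal error at depth $L$ tends to $\varepsilon_{2L\lceil1/(2-\alpha)\rceil}$. The optimal one-pass recurrent error has the same limit with $L=1$.*

To deduce this, put $t=\lceil1/(2-\alpha)\rceil$ and apply (a) with $t-1$ and (b) with $t$.

### 2.2 Theoretical Proof

**Construction of the heads.** Let $w=\lceil \kappa k^{1-1/t}\rceil$ for a large constant $\kappa$. Draw independent uniform vectors $g_{il}\in\{\pm1\}^k$ for $i\le t$ and $l\le w$. Put $G_i=w^{-1}\sum_lg_{il}g_{il}^{\mathsf T}$.

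A linear head with query $v$, and with the rows of $Z$ as keys and values, returns $\Sigma v$. A head with the labels as keys returns $Z^{\mathsf T}Y/n=\Sigma\beta$. Hence $tw+2$ heads per layer give $\Sigma^aq$ and $\Sigma^ag_{il}$ for $0\le a\le L$, and $\Sigma^b\beta$ for $1\le b\le L$.

Every integer $1\le j\le2L(t+1)$ can be written as $a_0+\sum_{i=1}^t(a_i+a_i')+b$ with exponents in these ranges. The readout can therefore form
$$q^{\mathsf T}\Sigma^{a_0}\,(\Sigma^{a_t}G_t\Sigma^{a_t'})\cdots(\Sigma^{a_1}G_1\Sigma^{a_1'})\,\Sigma^b\beta,\tag{1}$$
whose mean is $q^{\mathsf T}\Sigma^j\beta$.

For $X\succeq0$ and a uniform sign vector $g$, we have $\mathbb E[gg^{\mathsf T}Xgg^{\mathsf T}]=(\operatorname{tr}X)I+2X-2\operatorname{diag}X$. Thus
$$\mathbb E[G_iXG_i]\preceq X+\tfrac3w(\operatorname{tr}X)I .$$
Let $v_i$ be the operator norm of the covariance of the vector obtained by applying the first $i$ random factors to $\Sigma^b\beta$. The mean of that vector is bounded, so $v_0=0$ and $v_i=O\big(1/w+(1+k/w)v_{i-1}\big)$. The variance of (1) is therefore $O\big(w^{-1}(1+k/w)^{t-1}\big)=O(1/\kappa)$.

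Take $N=2L(t+1)$ and $\rho(\lambda)=\varepsilon_NT_N((1-\lambda)/\delta)$. Then $\rho(0)=1$ and $\|\rho(\Sigma)\|\le\varepsilon_N$. A fixed linear combination of the quantities (1) has mean $q^{\mathsf T}(I-\rho(\Sigma))\beta$, so its error is at most $\varepsilon_N+O(\kappa^{-1/2})$. All intermediate values are bounded by $n^{O(1)}$, and the computation has bounded degree. Hence $O(\log n)$ bits per accumulator make rounding negligible. This proves (a).

**A chain of rotations.** For (b), put $N=2Lt$ and $M=N+1$. Consider $M$ players, where player $j$ holds $V_j\in SO(r)$. They broadcast $m$-bit messages under one of two schedules.

- *Rounds.* There are $L$ rounds, and all players speak simultaneously in each.
- *Passes.* There are $d$ passes, where $L=2d-1$. In each pass the even players speak in turn, followed by the odd players.

Let $\mathbf e$ be the first basis vector of $\mathbb R^r$. Put $W_j=V_j\cdots V_1$ and $W_0=I$.

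**Proposition 2.** *Fix $L\ge1$, $t\ge2$ and $\eta\in(0,1)$. There are input laws $P_+$ and $P_-$ with*
$$\pm\,\mathbb E_{P_\pm}[\mathbf e^{\mathsf T}W_M\mathbf e]\ge e^{-2M\eta}$$
*and the following property. For any sequence of deterministic protocols under either schedule, with $r\to\infty$ and $m=o(r^{2-1/t})$, the two laws of the transcript have total variation distance $o(1)$.*

We prove this in Sections 3 and 4. First we deduce (b).

**The extremal tridiagonal matrix.** Let $\lambda_i=1-\delta\cos(i\pi/N)$ for $0\le i\le N$. Let $c_i$ be the value at $0$ of the $i$-th Lagrange polynomial for these nodes. Then $c_i$ has sign $(-1)^i$, and $\sum_ic_if(\lambda_i)=f(0)$ whenever $\deg f\le N$. Taking $f(\lambda)=T_N((1-\lambda)/\delta)$ gives $\sum_i|c_i|=1/\varepsilon_N$.

Set $A=\operatorname{diag}(\lambda_i)$, $u_i=\sqrt{\varepsilon_N|c_i|}$ and $b_i=(-1)^iu_i$. The unit vectors $u,b$ satisfy
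$$u^{\mathsf T}b=\varepsilon_N,\qquad u^{\mathsf T}A^jb=0\quad(1\le j\le N).$$
Pass to the orthonormal basis $\mathbf f_0,\dots,\mathbf f_N$ obtained from $u,Au,\dots,A^Nu$ by Gram–Schmidt. In this basis $A$ is tridiagonal, $\mathbf f_0^{\mathsf T}b=\varepsilon_N$, and $Ab$ is a multiple of $\mathbf f_N$. The Cholesky factor in $A=B^{\mathsf T}B$ is upper bidiagonal. Since $B^{\mathsf T}\mathbf f_N=B_{NN}\mathbf f_N$, we get $Bb=a\mathbf f_N$ for a scalar $a$.

**Embedding the chain in a context.** Let $r=\lfloor k/M\rfloor$ and define
$$Z=\sqrt n\,\operatorname{diag}(W_1,\dots,W_M)\,(B\otimes I_r)\,\operatorname{diag}(W_0,\dots,W_N)^{\mathsf T},$$
$$Y=\sqrt n\,a\,\mathbf f_N\otimes\mathbf e,\qquad q=\mathbf f_0\otimes\mathbf e .$$
Pad $Z$ with a block $\sqrt nI_{k-Mr}$ and with $n-k$ zero rows, all labelled zero. The spectrum of $\Sigma$ lies in $[1-\delta,1+\delta]$. The unit vector $\beta=\operatorname{diag}(W_0,\dots,W_N)(b\otimes W_M^{\mathsf T}\mathbf e)$, padded with zeros, satisfies $Z\beta=Y$. So this is a noiseless instance, and
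$$q^{\mathsf T}\beta=\varepsilon_N\,\mathbf e^{\mathsf T}W_M\mathbf e .$$

The nonzero blocks in block row $i$ are $B_{ii}V_{i+1}$ and, for $i<N$, $B_{i,i+1}I$. Player $i+1$ can therefore generate these tokens. Give the padding to player $M$. The players simulate an attention layer by broadcasting their partial $\oplus$-sums. They simulate a recurrent predictor by broadcasting its state, with the even players' tokens placed first.

Suppose that (b) fails. Then error $\varepsilon$ is attained along a sequence $k\to\infty$ with $m=o(k^{2-1/t})$. Fix the randomness so that the average error under $(P_++P_-)/2$ is at most $\varepsilon$. Clip $\hat y$ to $[-\varepsilon_N,\varepsilon_N]$, which cannot increase that error. Proposition 2 gives $\mathbb E_+\hat y-\mathbb E_-\hat y=o(1)$. Hence
$$\varepsilon\ge\tfrac12\mathbb E_+[q^{\mathsf T}\beta-\hat y]+\tfrac12\mathbb E_-[\hat y-q^{\mathsf T}\beta]\ge\varepsilon_Ne^{-2M\eta}-o(1).$$
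This is a contradiction when $\eta$ is small. ∎

### 2.3 Numerical Illustration

For $\delta=1/2$, the OLS-Transformer has error $1/2$. The corollary gives the following optimal errors. They are exact limits as $k\to\infty$.

| Fast memory $k^\alpha$ | One layer or one pass | Two layers |
|---|---|---|
| $1<\alpha<3/2$ | $1/97$ | $1/18817$ |
| $3/2<\alpha<5/3$ | $1/1351$ | $1/3650401$ |
| $5/3<\alpha<7/4$ | $1/18817$ | $1/708158977$ |

Raising the memory from $k^{1.01}$ to $k^{1.49}$ bits gains nothing in the limit. Raising it from $k^{1.49}$ to $k^{1.51}$ divides the one-layer error by about $14$.

## 3 Fast Memory along a Chain of Rotations

We follow a noisy point through the rotations and measure what the messages reveal about its path. The point carries information of order $r$. Away from the ends of the chain, one player conveys only a fraction of about $m/r^2$ of this. We will show that such fractions multiply across a player who speaks later.

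Constants may now depend on $L,t,\eta$, but never on $r$ or the protocol.

**Standard tools.** Give $\mathbb S=S^{r-1}$ its uniform probability measure. Give $SO(r)$ its Haar probability measure and the bi-invariant metric in which the matrices $e_ie_l^{\mathsf T}-e_le_i^{\mathsf T}$, $i<l$, are orthonormal. Let $H_u=e^{u\Delta}$ be the heat semigroup, and let $h_u$ be its kernel on $\mathbb S$. Brownian motions have generator $\Delta$.

Write $\operatorname{Ent}_\nu f=\int f\log f\,d\nu-\int f\,d\nu\,\log\int f\,d\nu$. A measure $\nu$ satisfies the log-Sobolev inequality $\mathrm{LSI}(\kappa)$ if
$$\operatorname{Ent}_\nu f\le\kappa\int|\nabla f|^2/f\,d\nu$$
for all positive Lipschitz $f$. On $SO(r)$, let $\mathrm{KL}(\nu)$ be the relative entropy with respect to Haar measure. Let $\mathcal J(\nu)=4\int|\nabla\sqrt{d\nu/dU}|^2dU$ be the Fisher information, taken to be infinite unless this square root exists and lies in $H^1$.

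We use three facts from [17, Chapter 5] and [18].

- **(F1)** The uniform and Haar measures satisfy $\mathrm{LSI}(\kappa_0)$ with $\kappa_0=O(1/r)$. The property $\mathrm{LSI}(\kappa)$ passes to products. It implies $\nu(F\le\mathbb E_\nu F-u)\le e^{-u^2/4\kappa}$ for $1$-Lipschitz $F$.
- **(F2)** Any law $\nu$ on $SO(r)$ can be coupled to Haar measure with mean squared distance $O(\mathrm{KL}(\nu)/r)$.
- **(F3)** On a compact manifold with nonnegative Ricci curvature, $u|\nabla\log H_u1_A|^2\le-\log H_u1_A$ for every set $A$ of positive measure. This is the reverse log-Sobolev inequality applied to an indicator.

**The hard distributions.** Put $\tau=\eta/r$. Under a reference law $Q$, let $U_1,\dots,U_M$ be independent Haar rotations. Obtain each input $V_j$ by running an independent Brownian motion from $U_j$ for time $\tau$.

Next generate a path on $\mathbb S$, starting at $x_0=\mathbf e$. From $x_{j-1}$, run a fresh Brownian motion $(\zeta_u)_{0\le u\le\tau}$ and set $x_j=U_j\zeta_\tau$. Let $P_\pm$ be the resulting law conditioned on $x_M=\pm\mathbf e$. Relative to $Q$ and uniform $x_1,\dots,x_{M-1}$, its density is
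$$\prod_{j=1}^Mh_\tau(U_jx_{j-1},x_j),\tag{2}$$
and the intervening paths are Brownian bridges.

Each Brownian motion multiplies the mean of a linear function by $e^{-(r-1)\tau}$. Before conditioning, therefore, $\mathbb E\langle W_M\mathbf e,x_M\rangle=e^{-2M(r-1)\tau}$. Multiplying $U_M,V_M,x_M$ on the left by one rotation preserves both the law and this inner product. So conditioning on $x_M$ leaves the mean unchanged. This proves the first assertion of Proposition 2.

From now on $P$ denotes either $P_+$ or $P_-$. We compare its transcript with the transcript under $Q$.

**Regular posteriors.** Conditioning on messages can destroy concentration. We restore it by revealing some extra information. The following auxiliary lemma follows the idea of Austin's decomposition into concentrated measures [19], and we claim no novelty for it.

**Lemma 3.** *Every law $\mu$ on $SO(r)$ with $\mathcal J(\mu)<\infty$ is a mixture $\int\nu\,\varpi(d\nu)$ of laws satisfying $\mathrm{LSI}(4\kappa_0)$, with $\int\mathcal J\,d\varpi\le2\mathcal J(\mu)$.*

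*Proof.* Put $F=\mathrm{KL}-2\kappa_0\mathcal J$, with $F=-\infty$ when $\mathcal J=\infty$. By (F1),
$$-2\kappa_0\mathcal J\le F\le-\kappa_0\mathcal J .$$
If $F$ is bounded below along a sequence, the square roots of the densities are bounded in $H^1$. A subsequence converges weakly in $H^1$ and, by Rellich–Kondrachov, strongly in some $L^p$ with $p>2$. Along it $\mathrm{KL}$ converges and $\mathcal J$ is lower semicontinuous. Thus $F$ is upper semicontinuous on the compact space of probability measures.

Consequently $\bar F(\mu)=\max\int F\,d\varpi$, taken over mixtures equal to $\mu$, is attained. The function $\bar F$ is concave and upper semicontinuous, and a maximizer $\varpi$ can be selected measurably in $\mu$. Since $\int F\,d\varpi\ge F(\mu)$, we get $\int\mathcal J\,d\varpi\le2\mathcal J(\mu)$.

Jensen's inequality gives $\int\bar F\,d\varpi\le\bar F(\mu)=\int F\,d\varpi$. Hence $\bar F(\nu)=F(\nu)$ for $\varpi$-almost every $\nu$. Take such a $\nu$ and a Lipschitz function $0<f\le1/2$. Split $\nu$ into the normalizations of $f\nu$ and $(1-f)\nu$. The average $\mathrm{KL}$ increases by $\operatorname{Ent}_\nu f+\operatorname{Ent}_\nu(1-f)$. The average $\mathcal J$ increases by
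$$\int|\nabla f|^2\Big(\frac1f+\frac1{1-f}\Big)d\nu\le2\int\frac{|\nabla f|^2}f\,d\nu .$$
The average $F$ cannot increase, so $\operatorname{Ent}_\nu f\le4\kappa_0\int|\nabla f|^2/f\,d\nu$. Scaling removes the restriction $f\le1/2$. ∎

We apply the lemma after every message, working under $Q$. Suppose that $U_j$ currently has conditional law $\mu$, and that player $j$'s earlier messages confine $V_j$ to a set $A'$. Its next message confines $V_j$ to some $A\subseteq A'$. The law of $U_j$ becomes
$$\tilde\mu\propto\mu\cdot H_\tau1_A/H_\tau1_{A'} .\tag{3}$$
Decompose $\tilde\mu$ by Lemma 3. Using fresh randomness, draw a component $\nu$ with law $(d\nu/d\tilde\mu)(U_j)\,\varpi(d\nu)$, and record it with the message. The conditional law of $U_j$ is now $\nu$. The players ignore these records, and $P$ is still defined by (2).

A *stage* $\mathcal S$ is a set of messages that contains, with each message, all messages its sender had seen. Let $\Pi_{\mathcal S}$ consist of their values and records. The message values confine the inputs to a product set, and each record's likelihood involves only one $U_j$. So under $Q$, given $\Pi_{\mathcal S}$, the $U_j$ are independent. The law $\mu_j$ of $U_j$ is player $j$'s last record, or Haar measure if it has not spoken. It satisfies $\mathrm{LSI}(4\kappa_0)$.

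The quantity $H_\tau1_A(U_j)$ is the probability of player $j$'s messages so far, given $U_j$ and the other inputs. Thus $\mathbb E_Q[-\log H_\tau1_A(U_j)]$ is the conditional entropy of $O(m)$ bits. By (3), (F3) and induction over the boundedly many messages, every record satisfies $\mathbb E_Q\mathcal J(\nu)=O(m/\tau)$. By (F1), $\mathbb E_Q\mathrm{KL}(\nu)=O(m)$.

Choose $s\ge1$ with $m=o(rs)$ and $s=o(r^{1-1/t})$. Put $\gamma=s/r$, so that $r\gamma^t\to0$. Let $\mathcal G_{\mathcal S}$ be the event that every record in $\mathcal S$ has $\mathrm{KL}\le rs$. This event shrinks as the stage grows. By Markov's inequality, $Q(\mathcal G_{\mathcal S})\to1$.

**Information across an interval.** At a given stage, define the doubly stochastic kernels
$$K_j(x,y)=\int h_\tau(Ux,y)\,\mu_j(dU).$$
For an interval of players $I=(a,b]$, let $p_I$ be the composition of $K_{a+1},\dots,K_b$. Put $\varphi_I=\log p_I(x_a,x_b)$. By (2), the $P$-density of $(\Pi_{\mathcal S},x_a,x_b)$ relative to $Q$ and uniform measure is
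$$p_{(0,a]}(\mathbf e,x_a)\;p_I(x_a,x_b)\;p_{(b,M]}(x_b,\pm\mathbf e).\tag{4}$$
An empty interval contributes a point mass. Each outer factor integrates to one. Define
$$D(\mathcal S,I)=\mathbb E_P\big[1_{\mathcal G_{\mathcal S}}|1-e^{-\varphi_I}|\big]=\mathbb E_Q\Big[1_{\mathcal G_{\mathcal S}}\iint p_{(0,a]}\,|p_I-1|\,p_{(b,M]}\Big].$$

Write $X\lesssim\Lambda$ at stage $\mathcal S$ if $\mathbb E_P[1_{\mathcal G_{\mathcal S}}X_+^\theta]=O_\theta(\Lambda^\theta)$ for every fixed $\theta\ge1$. In particular, $\mathbb E_Pe^X\le1$ implies $X\lesssim1$.

For an integer $\omega\ge1$, put $\Lambda_\omega=\max(1,r\gamma^\omega)$. We say that $I$ has *order $\omega$* at $\mathcal S$ if $\varphi_I\lesssim\Lambda_\omega$ and, in the case $\omega\ge t$, also $D(\mathcal S,I)\to0$. Each order implies all smaller ones.

**Lemma 4.** *The following rules hold.*

- **(R0)** *If some player in $I$ has not spoken, then $I$ has every order.*
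- **(R1)** *An order of $I$ passes to any interval containing $I$. It also persists when messages of players outside $I$ are added to the stage.*
- **(R2)** *If $1<j<M$ and both $(0,j-1]$ and $(j,M]$ have order $1$, then $\{j\}$ has order $1$.*
- **(R3)** *Let $\mathcal S$ be obtained from $\mathcal S'$ by adding one message of player $j$, where $a+1<j<b$. Suppose that at $\mathcal S'$ the intervals $(a,b]$, $(a,j-1]$ and $(j,b]$ have orders $\omega,\omega_1,\omega_2$, with $\omega\le\omega_1+\omega_2$. Then $(a,b]$ has order $\omega$ at $\mathcal S$.*

**Proof of (R0) and (R1).** A silent player has $K_j\equiv1$, which forces $p_I\equiv1$. This gives (R0).

Let $I\subseteq I'$. Integrating the joint density of the four endpoints gives $\mathbb E_Pe^{\varphi_{I'}-\varphi_I}=1$, so $\varphi_{I'}-\varphi_I\lesssim1$. Also, $p_{I'}-1$ is obtained by composing $p_I-1$ with doubly stochastic kernels. The triangle inequality gives $D(\mathcal S,I')\le D(\mathcal S,I)$. Finally, messages from outside $I$ leave $\varphi_I$ unchanged and can only shrink $\mathcal G_{\mathcal S}$. ∎

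**Proof of (R2).** We first show that on $\mathcal G_{\mathcal S}$, for $\lambda\ge Cs$,
$$\iint_{\mathcal B}K_j\le2e^{-c\lambda},\qquad\text{where }\mathcal B=\{K_j>e^\lambda\}\subseteq\mathbb S\times\mathbb S.\tag{5}$$
The set $\mathcal B$ has measure at most $e^{-\lambda}$, and we may assume that its measure is positive. On $\mathbb S\times\mathbb S$, put $F=(-\log H_{\tau/2}1_{\mathcal B})^{1/2}$. By (F3), $F$ is $O(\sqrt r)$-Lipschitz.

Use (F2) to couple $U\sim\mu_j$ with a Haar rotation $U'$. For an independent uniform $x$,
$$\mathbb E|Ux-U'x|^2=\mathbb E\|U-U'\|_{\rm F}^2/r=O(s/r).$$
The semigroup property gives
$$\mathbb Ee^{-F(x,Ux)^2}=\iint_{\mathcal B}K_j,\qquad \mathbb Ee^{-F(x,U'x)^2}\le e^{-\lambda}.$$
The second relation and Markov's inequality give $\mathbb EF(x,U'x)\ge\sqrt\lambda/2$. By the coupling,
$$\mathbb EF(x,Ux)\ge\sqrt\lambda/2-O(\sqrt s)\ge\sqrt\lambda/4 .$$
The law of $(x,U)$ satisfies $\mathrm{LSI}(4\kappa_0)$. By (F1), $F(x,Ux)\ge\sqrt\lambda/8$ except with probability $e^{-c\lambda}$. The first relation now proves (5).

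Apply (4) with $I=\{j\}$, and split according to whether the product of the outer factors exceeds $e^{c\lambda/2}$. For $\lambda\ge Cs$ this gives
$$P(\mathcal G_{\mathcal S},\ \varphi_{\{j\}}>\lambda)\le P\big(\mathcal G_{\mathcal S},\ \varphi_{(0,j-1]}+\varphi_{(j,M]}>c\lambda/2\big)+2e^{-c\lambda/2}.$$
Integrating this tail bound yields $\varphi_{\{j\}}\lesssim s=\Lambda_1$. ∎

**Proof of (R3).** We bound the effect of the message by the effect of revealing $U_j$ completely. Kernels and the notation $\lesssim$ refer to $\mathcal S'$ unless marked otherwise. Let $I=(a,b]$ and put
$$f=p_{(a,j-1]}(x_a,\cdot),\qquad g=p_{(j,b]}(\cdot,x_b).$$
These functions are smooth and positive. If $U_j=U$ is revealed, the kernel across $I$ becomes
$$p^U=\int_{\mathbb S}H_uf(z)\,H_{\tau-u}g(Uz)\,dz\qquad\text{for any }u\in[0,\tau].\tag{6}$$
Put $\psi(U)=\log(p^U/p_I(x_a,x_b))$. Under $P$, given $(\Pi_{\mathcal S'},x_a,x_b)$, the law of $U_j$ is $e^\psi\mu_j$. As random variables, $\psi$ and $\nabla\psi$ are evaluated at $U_j$.

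*Step 1: the gradient is bounded by a product.* Let $X_{il}=z_i\partial_l-z_l\partial_i$. These vector fields satisfy $\sum_c[X_{ic},X_{cl}]=(r-2)X_{il}$. For smooth $F,G$ on $\mathbb S$, integration by parts gives
$$(r-2)\int F\,X_{il}G=\sum_c\int(X_{ci}F\,X_{cl}G-X_{cl}F\,X_{ci}G)=\int(\nabla_iF\,\nabla_lG-\nabla_lF\,\nabla_iG),$$
where $\nabla$ is the tangential gradient. The last integrand, as a vector indexed by $i<l$, has norm at most $|\nabla F||\nabla G|$. Replacing $G$ by $G\circ U$, we obtain
$$\Big|\nabla_U\int F(z)G(Uz)\,dz\Big|\le\frac1{r-2}\int|\nabla F(z)|\,|\nabla G(Uz)|\,dz .\tag{7}$$

Let $(\zeta_u)$ be the Brownian segment of step $j$, and define
$$\mathcal E_1=\int_0^\tau|\nabla\log H_uf|^2(\zeta_u)\,du,\qquad \mathcal E_2=\int_0^\tau|\nabla\log H_{\tau-u}g|^2(U_j\zeta_u)\,du .$$
Given $\mathcal F=(\Pi_{\mathcal S'},x_a,x_b,U_j)$, the $P$-density of $\zeta_u$ is the normalized integrand of (6). Apply (7) to (6), divide by $p^{U_j}$, and average over $u$. Cauchy–Schwarz and Jensen give
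$$|\nabla\psi|^2\le\frac{\mathbb E_P[\mathcal E_1\mathcal E_2\mid\mathcal F]}{((r-2)\tau)^2}.\tag{8}$$
The denominator tends to $\eta^2$.

*Step 2: the two energies.* Condition on $(\Pi_{\mathcal S'},x_a,\zeta_\tau)$ and put $R_v=H_{\tau-v}f(\zeta_{\tau-v})$. Under $P$, the reversed segment has the law of Brownian motion from $\zeta_\tau$, reweighted by $R_\tau/R_0$.

Without this weight, $R$ is a positive martingale and $\log R$ has total quadratic variation $2\mathcal E_1$. By Itô's formula, $\sqrt{R_v}\,e^{\langle\log R\rangle_v/8}$ is a positive local martingale, hence a supermartingale. Restoring the weight gives
$$\mathbb E_P\big[(R_0/R_\tau)^{1/2}e^{\mathcal E_1/4}\big]\le1 .$$

Here $\log R_\tau=\varphi_{(a,j-1]}\lesssim\Lambda_{\omega_1}$. Moreover, the $P$-density of $(\Pi_{\mathcal S'},x_a,\zeta_\tau)$ is
$$p_{(0,a]}(\mathbf e,x_a)\cdot R_0\cdot\int p_{(j,M]}(U\zeta_\tau,\pm\mathbf e)\,\mu_j(dU).$$
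So $\mathbb E_P[1/R_0]=1$, and $-\log R_0\lesssim1$. Together these bounds give $\mathcal E_1\lesssim\Lambda_{\omega_1}$.

The same argument applies to the forward path $U_j\zeta_u$, conditioned on $(\Pi_{\mathcal S'},x_b,U_j\zeta_0)$, with $R_u=H_{\tau-u}g(U_j\zeta_u)$. It gives $\mathcal E_2\lesssim\Lambda_{\omega_2}$. The event $\mathcal G_{\mathcal S'}$ is determined by $\mathcal F$. Thus (8), Jensen and Cauchy–Schwarz yield
$$\kappa_0|\nabla\psi|^2\lesssim\xi,\qquad\text{where}\quad\xi=\frac{\Lambda_{\omega_1}\Lambda_{\omega_2}}r\le\max(\gamma,\ r\gamma^{\omega_1+\omega_2}).\tag{9}$$
In particular $\xi\le\Lambda_\omega$, and $\xi\to0$ if $\omega\ge t$.

*Step 3: moments.* Fix $\theta\ge2$ and condition on $(\Pi_{\mathcal S'},x_a,x_b)$. Put $\nu=e^\psi\mu_j$. Then
$$\operatorname{Ent}_{\mu_j}(e^\psi\psi_+^\theta)=\mathbb E_\nu\psi_+^{\theta+1}+\operatorname{Ent}_\nu(\psi_+^\theta).$$
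The last term is nonnegative. The log-Sobolev inequality for $\mu_j$, extended to this nonnegative function by approximation, gives
$$\mathbb E_\nu\psi_+^{\theta+1}\le4\kappa_0\,\mathbb E_\nu\big[(\psi_++\theta)^\theta|\nabla\psi|^2\big].$$
Average over the conditioning on $\mathcal G_{\mathcal S'}$. Let $\|\cdot\|$ be the $L^{\theta+1}$ norm for $P$ restricted to that event. Hölder's inequality and (9) give
$$\|\psi_+\|^{\theta+1}\le O_\theta(\xi)\,(\|\psi_+\|+\theta)^\theta .$$
The norm is finite, because $h_\tau$ is bounded above and away from zero for each $r$. Hence $\psi\lesssim1+\xi$.

The $P$-density of $(\Pi_{\mathcal S},U_j,x_a,x_b)$ is (4) with $p^{U_j}$ as its middle factor. Therefore $\mathbb E_P[p_I^{\mathcal S}/p^{U_j}]=1$. At stage $\mathcal S$ we conclude that
$$\varphi_I^{\mathcal S}=\varphi_I^{\mathcal S'}+\psi+\log(p_I^{\mathcal S}/p^{U_j})\lesssim\Lambda_\omega .$$

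*Step 4: total variation.* For fixed endpoints, $p_I^{\mathcal S}=\mathbb E_Q[p^{U_j}\mid\Pi_{\mathcal S}]$. The outer factors in (4) are the same at both stages. The triangle inequality and Jensen's inequality give
$$D(\mathcal S,I)\le D(\mathcal S',I)+\mathbb E_P\Big[1_{\mathcal G_{\mathcal S'}}\int|e^\psi-1|\,d\mu_j\Big].$$
By Pinsker's inequality and the log-Sobolev inequality, the inner integral is at most $(8\kappa_0\mathbb E_\nu|\nabla\psi|^2)^{1/2}$. By (9), the last term is $O(\sqrt\xi)$. So $D(\mathcal S,I)\to0$ when $\omega\ge t$. ∎

## 4 From One Message to Deep and Recurrent Models

It remains to apply Lemma 4 to the two schedules. We show that the middle interval
$$I_*=(L,M-L],\qquad |I_*|=2L(t-1)+1,$$
has order $t$ when the protocol ends.

Give each message a *time* $h$. Under the round schedule this is its round number. Under the pass schedule it is its half-pass number, so $1\le h\le2d=L+1$ and even players speak at odd times.

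**1. Single players.** Suppose that player $j$'s last message has time $h$, with $h<j\le M-h$. We claim that $\{j\}$ has order $1$.

By (R1), it suffices to consider the smallest stage containing that message. There, players $j\pm1$ last spoke at time $h-1$, or are silent if $h=1$. They have order $1$ by induction on $h$, or by (R0). Rule (R1) gives order $1$ to $(0,j-1]$ and $(j,M]$, and (R2) proves the claim.

The condition $h<j\le M-h$ holds for every message of every player in $I_*$. Under the pass schedule, this uses that both end players of $I_*$ are even, so their times are at most $L$. Consequently,
$$\text{every nonempty subinterval of }I_*\text{ has order }1\text{ at every stage.}\tag{10}$$

**2. Attention layers.** Consider the round schedule. We claim that an interval $I\subseteq I_*$ whose players have each sent exactly $h\ge1$ messages has order $\lceil|I|/(2h)\rceil$.

We use induction on $h$, and then on $b=|I|$. The case $b\le2$ follows from (10). For $b\ge3$, renumber the players of $I$ as $1,\dots,b$.

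First observe the following for $2\le j\le b$:
$$\text{if players }2,\dots,j-1\text{ have each sent }h-1\text{ messages, then }\{1,\dots,j-1\}\text{ has order }\lceil j/(2h)\rceil .\tag{11}$$
For $j\le2h$ this is (10). For $j>2h$ and $h=1$ it is (R0). Otherwise it follows from (R1) and the claim for $h-1$, since $(j-2)/(2h-2)\ge j/(2h)$.

Start with the stage consisting of the first $h-1$ rounds and the round-$h$ messages of players $1$ and $b$. By (11) with $j=b$ and (R1), $I$ has order $\lceil b/(2h)\rceil$.

Now add the round-$h$ messages of players $j=b-1,b-2,\dots,2$, one at a time. This is allowed because these messages do not depend on each other. Just before the message of $j$ is added, the part of $I$ to its left has order $\lceil j/(2h)\rceil$ by (11). The part to its right has order $\lceil(b-j)/(2h)\rceil$ by induction on the length. These orders sum to at least $\lceil b/(2h)\rceil$, so (R3) preserves the order of $I$. Rule (R1) accounts for any remaining messages from outside $I$. This proves the claim.

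Taking $h=L$ and $I=I_*$ gives order $t$.

**3. Recurrent passes.** Under the pass schedule, stages are prefixes of the protocol. A *labelling* of $I$ at stage $\mathcal S$ chooses one message in $\mathcal S$ for each player in $I$. A *valley* is a player whose chosen message is earlier than those of its neighbours in $I$. If labellings exist, let $v(\mathcal S,I)$ be their least number of valleys. If none exists, (R0) gives $I$ every order.

We claim that $I\subseteq I_*$ has order $v(\mathcal S,I)$. Use induction on $|\mathcal S|+|I|$. For $|I|=1$, apply (10). Otherwise let $j$ send the last message of $\mathcal S$, and let $\mathcal S'$ be the preceding stage.

- If $j\notin I$, apply (R1).
- If $j$ is an end of $I$, assigning it this last message extends any labelling of $I\setminus\{j\}$ without changing the valleys. So $v(\mathcal S,I)\le v(\mathcal S,I\setminus\{j\})$, and (R1) applies.
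- If $j$ is interior, the same assignment joins labellings of the two sides. So $v(\mathcal S,I)$ is at most the sum of their values at $\mathcal S'$. It is also at most $v(\mathcal S',I)$ whenever the latter is defined. Thus (R3) applies.

Now take a labelling of $I_*$ at the final stage, with $v$ valleys. Adjacent players have different times. Between consecutive valleys the times strictly rise and then strictly fall within $[1,L+1]$, so those valleys are at most $2L$ apart. Each end of $I_*$ has time at most $L$, so it lies within $L-1$ of a valley. Hence
$$2L(t-1)=|I_*|-1\le2(L-1)+2L(v-1)<2Lv .$$
Therefore $v\ge t$, and $I_*$ has order $t$.

**4. Completion of the proof.** Under either schedule, (R1) shows that $(0,M]$ has order $t$ at the final stage $\mathcal S$. By (4), $p_{(0,M]}(\mathbf e,\pm\mathbf e)$ is the likelihood ratio of $\Pi_{\mathcal S}$ under $P$ and $Q$. The total variation distance between these two laws is therefore at most
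$$D(\mathcal S,(0,M])+Q(\mathcal G_{\mathcal S}^c)=o(1).$$
This holds for both $P_+$ and $P_-$, and $\Pi_{\mathcal S}$ contains the transcript. Proposition 2 follows, and with it Theorem 1. ∎

## 5 Conclusion

The distortion identified by Tan and Zhao can be reduced greatly within one layer. Nearly linear fast memory brings the error from $\delta$ arbitrarily close to $\varepsilon_4=\delta^4/(8-8\delta^2+\delta^4)$. Further improvements become possible at $k^{3/2},k^{5/3},k^{7/4},\dots$ bits, up to logarithmic factors. Each threshold is worth exactly two more Chebyshev iterations per layer. At fixed depth, vanishing error requires at least $k^{2-o(1)}$ bits, whatever the energy function.

The theorem concerns fixed $L$ and $t$, worst-case contexts, and error on the scale $|q||\beta|$. It does not determine the error for independent Gaussian examples or isotropic random queries.

Three questions are not settled here. The first is whether the factor $\log n$ in the upper bound is necessary. The second is the exact staircase for $d\ge2$ recurrent passes, which our bounds place between those of $d$ and $2d-1$ layers. The third is the corresponding law for deep Softmax networks whose context tokens attend to each other.
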